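# Online EM Without Strong Mixing: A Finite-Time Analysis for Non-Compact State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online expectation-maximization (EM) learns a state-space model from a data stream with one parameter update per observation. Its general convergence theory concerns block variants and assumes strongly mixing transitions. That assumption fails for the linear Gaussian and stochastic volatility models on which the method is commonly run. We analyze the per-observation algorithm on $\mathbb R^d$ under a drift condition, allowing unbounded observations, unbounded sufficient statistics and a misspecified model. After $T$ observations, the average squared projected gradient of the limiting log-likelihood is $O(T^{-1/2})$ for the exact recursion. It is $O(T^{-1/2}+N^{-c})$ for an implementation with a fixed budget of $O(N)$ particles. For the exact recursion, or with a growing budget, the iterates converge almost surely to the stationary set. When they converge to a nondegenerate maximizer, their average agrees with the batch maximum likelihood estimator up to $o(T^{-1/2})$. The main tool is a forgetting estimate that holds simultaneously for every parameter trajectory and every realization of the particles.

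## 1 Introduction

A state-space model describes observations $Y_1,Y_2,\dots$ through a hidden Markov chain in $\mathbb R^d$, with transition density $q_\theta$ and observation density $g_\theta$. We consider the exponential-family case
$$p_\theta(x,x',y):=q_\theta(x,x')g_\theta(x',y)=h(x,x',y)\exp\langle\psi(\theta),s(x,x',y)\rangle, \tag{1}$$
where a constant coordinate of $s$ absorbs the normalizer. Online EM (Mongillo and Denève, 2008; Cappé, 2011) updates three coupled sequences, namely a filter $\phi_n$, a smoothed statistic $\rho_n$ and a parameter $\theta_n$:
$$\phi_n(dx')\propto\mu_n(dx')\int\phi_{n-1}(dx)\,p_{\theta_{n-1}}(x,x',Y_n), \tag{2a}$$
$$\rho_n(x')=\frac{\int\phi_{n-1}(dx)\,q_{\theta_{n-1}}(x,x')\,[\gamma_ns(x,x',Y_n)+(1-\gamma_n)\rho_{n-1}(x)]}{\int\phi_{n-1}(dx)\,q_{\theta_{n-1}}(x,x')}, \tag{2b}$$
$$S_n=\phi_n(\rho_n),\qquad\theta_n\in\arg\max_{\theta\in\Theta}\langle\psi(\theta),S_n\rangle. \tag{2c}$$
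Here $\gamma_n$ is the step size, and the recursion starts from $\phi_0=\delta_0$, $\rho_0=0$ and $\theta_0\in\Theta$. The maximization begins at a chosen time $n_0\ge1$, before which $\theta_n=\theta_0$. Ties are broken measurably. In the *exact* recursion, $\mu_n$ is Lebesgue measure. In the *particle* recursion, it is a weighted random sample.

**Prior art on online EM.** Cappé and Moulines (2009) proved convergence for independent data. For finite-state chains, Cappé (2011) identified the possible limits by freezing the parameter, and observed numerically that averaged iterates are comparable to the maximum likelihood estimator (MLE). Le Corff and Fort (2013a) recorded the convergence of (2) as an open problem. They analyzed instead a variant that holds $\theta$ fixed over blocks of growing length.

Their proof assumes *strong mixing*: the transition density is bounded above and below with respect to a finite measure. The filter then contracts at every step by a fixed factor. This condition already fails for a scalar Gaussian autoregression, which leads to our first question.

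> **Q1: Does per-observation online EM converge without strong mixing, and at what rate?**

**Prior art on particle implementations.** Nonlinear models require particles (Del Moral et al., 2010; Olsson and Westerborn, 2015). Le Corff and Fort (2013b) treat a block version with growing particle numbers. Tadić and Doucet (2021) treat a gradient method with a fixed number. Both assume strong mixing. On a non-compact space, an outlying observation can make a particle approximation inaccurate, and the error then enters all later parameters.

> **Q2: Can a fixed particle budget control the learning error over an unlimited time horizon?**

We answer both questions positively. Table 1 compares the results with earlier work.

| | Hidden chain | Parameter updates | Particles | Guarantee |
|---|---|---|---|---|
| Cappé (2011) | finite, strongly mixing | frozen in the analysis | none | possible limits |
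| Le Corff and Fort (2013a,b) | strongly mixing | growing blocks | none or growing | convergence, local rates |
| Tadić and Doucet (2021) | strongly mixing | every observation (gradient) | fixed | asymptotic |
| This paper | drift on $\mathbb R^d$ | every observation | none, fixed or growing | Theorems 1–3 |

*Table 1: Guarantees for online likelihood maximization.*

**Our contributions.** We regard the exact and particle smoothers as one-dimensional Gibbs measures. Their moments and their forgetting can be bounded in terms of the observations alone. The bounds therefore survive the feedback between the parameter and the filter.

**C1) A finite-time guarantee.** We obtain the rate $O(T^{-1/2}+N^{-c})$, without the second term in the exact case. The parameter constraints may be active.

**C2) Convergence and equivalence to the MLE.** We prove almost sure convergence to the stationary set. At a nondegenerate maximizer, averaging recovers the batch MLE to first order.

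**C3) Standard models.** We verify the assumptions for linear Gaussian models, a class of nonlinear Gaussian models, and stochastic volatility.

**Roadmap.** Section 2 states the general results, and Sections 3 and 4 apply them. All proofs are in the appendices.

## 2 Main Results: Convergence of Online EM on $\mathbb R^d$

The set $\Theta$ is compact and convex. For some $r_0>0$, the model is defined on the closed $2r_0$-neighborhood $\Theta^+$ of $\Theta$, and $\psi$ is $C^3$ near $\Theta^+$. We write $\Theta'$ for the closed $r_0$-neighborhood. Observations lie in a Polish space, and $K\ge1$ is a constant.

**Assumption 1 (Drift of the transitions).** There are $a\in(0,1)$ and a continuous $V\ge0$, with $V(0)=0$ and $\liminf_{|x|\to\infty}V(x)/|x|>0$, such that for all $\theta\in\Theta^+$,
$$K^{-1}e^{-KV(x)-KV(x')}\le q_\theta(x,x')\le Ke^{aV(x)-V(x')}. \tag{3}$$

Contractive dynamics with Gaussian noise satisfy (3) with a quadratic $V$. The lower bound may vanish at infinity.

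**Assumption 2 (Observation density and statistics).** There are measurable functions $w(y)\ge1$ and $u(x,y)\ge0$, and unit cubes $D(y)=z(y)+[-\frac12,\frac12]^d$ with $z$ measurable, such that for all $\theta\in\Theta^+$,
$$\begin{aligned}&g_\theta(x,y)\le e^{w(y)-u(x,y)}\quad\text{for all }x,\\&g_\theta(x,y)\ge e^{-w(y)}\ \text{ and }\ V(x)\le w(y)\quad\text{for }x\in D(y),\\&|s(x,x',y)|\le K\big(w(y)+V(x)+V(x')+u(x',y)\big)^K.\end{aligned} \tag{4}$$

Thus $w(y)$ measures how outlying $y$ is, and $D(y)$ contains states that can explain it. The term $u$ permits statistics that grow exponentially in the state.

**Assumption 3 (Concavity of the M-step).** There is a continuous matrix function $\mathcal I(x,x')\succeq0$ such that $-\nabla_\theta^2\langle\psi(\theta),s(x,x',y)\rangle\succeq\mathcal I(x,x')$ on $\Theta$. Moreover, $\int_{D\times D'}\mathcal I\succ0$ for all unit cubes $D,D'$.

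This concerns only the complete-data likelihood. The observed likelihood and the filter may both be multimodal.

**Assumption 4 (Data).** The sequence $(Y_n)_{n\in\mathbb Z}$ is stationary and geometrically $\beta$-mixing. For some $\eta>0$ and all $n$,
$$\mathbb E\exp\Big(\eta\sum_{k=1}^nw(Y_k)\Big)\le K^n. \tag{5}$$

The data need not come from the fitted model.

**Assumption 5 (Step sizes).** We have $\gamma_1=1$ and $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$.

This includes $\gamma_n=n^{-\alpha}$ for every $\alpha\in(0,1]$.

**The particle recursion.** We use a marginal particle filter (Klaas et al., 2005) with a defensive mixture proposal (Hesterberg, 1995). At time $n$, draw $N_n$ independent points from each of three densities:

- $\nu_n^1$, any density bounded by $K$ and chosen from the past and $Y_n$, such as a bounded predictive density;
- $\nu^2$, the standard multivariate Cauchy density;
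- $\nu_n^3$, the uniform density on $D(Y_n)$.

The draws use fresh randomness independent of the data. Calling the points $\xi_n^i$, set
$$\mu_n=\frac1{N_n}\sum_{i=1}^{3N_n}\frac{\delta_{\xi_n^i}}{(\nu_n^1+\nu^2+\nu_n^3)(\xi_n^i)}. \tag{6}$$
Steps (2a) and (2b) then use $O(N_n^2)$ model evaluations and $O(N_n)$ memory. We write $N_n=\infty$ for the exact recursion.

Let $\mathcal L_n(\theta)=\log p_\theta(Y_{1:n}\mid X_0=0)$, and fix a reference point $\theta^\circ\in\Theta$. The objective and its stationarity measure are
$$\ell(\theta)=\lim_{n\to\infty}\tfrac1n\mathbb E[\mathcal L_n(\theta)-\mathcal L_n(\theta^\circ)],\qquad\mathcal G(\theta)=\big|\theta-\Pi_\Theta(\theta+\nabla\ell(\theta))\big|, \tag{7}$$
where $\Pi_\Theta$ is Euclidean projection. Lemma 8 shows that $\ell$ exists and is $C^3$. The zeros of $\mathcal G$ are the stationary points of $\ell$ on $\Theta$.

### 2.1 The finite-time guarantee

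**Theorem 1.** *Suppose Assumptions 1–5 hold, and run (2) with $N_n\equiv N\in\mathbb N\cup\{\infty\}$. For all $n_0\le n_1\le n_2$,*
$$\sum_{n=n_1}^{n_2}\gamma_n\,\mathbb E\,\mathcal G(\theta_n)^2\le C\Big(1+\sum_{n=n_1}^{n_2}\gamma_n(\gamma_n+N^{-c})\Big). \tag{8}$$
*The constants $C,c>0$ do not depend on $N$, $n_0$, $n_1$, $n_2$, $\theta_0$ or the step sizes. In particular, for $\gamma_n=n^{-1/2}$ and every $T\ge n_0$,*
$$\frac1T\sum_{n=T+1}^{2T}\mathbb E\,\mathcal G(\theta_n)^2\le C\big(T^{-1/2}+N^{-c}\big).$$

**Remark 1 (Comparison with prior art).** The first term has the usual order for nonconvex stochastic gradient methods. The second does not grow with time. Relative to Le Corff and Fort (2013a,b), Theorem 1 removes both strong mixing and the blocks, and it is non-asymptotic.

### 2.2 The asymptotic guarantees

**Theorem 2.** *Suppose Assumptions 1–5 hold and $\sum_n\gamma_n^2<\infty$. Run (2) exactly, or with $N_n\ge n^\kappa$ for a sufficiently large constant $\kappa$. Almost surely, $\ell(\theta_n)$ converges, $\mathcal G(\theta_n)\to0$, and the limit points of $(\theta_n)$ form a connected set. Moreover,*
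$$\mathbb E\big(\ell(\theta_0)-\lim_n\ell(\theta_n)\big)_+\le C\sum_{n\ge n_0}\gamma_n^2.$$

The last bound is an online form of the ascent property of batch EM.

**Theorem 3.** *In the setting of Theorem 2, let $\gamma_n=n^{-\alpha}$ with $\frac12<\alpha<1$, and let $\kappa$ be sufficiently large depending on $\alpha$. Let $\theta^*$ be an interior stationary point with $\mathcal J=-\nabla^2\ell(\theta^*)\succ0$. Almost surely, for large $T$, the function $\mathcal L_T$ has a unique maximizer $\hat\theta_T$ in a fixed small ball around $\theta^*$. Almost surely on the event $\{\theta_n\to\theta^*\}$,*
$$\bar\theta_T:=\frac1T\sum_{n=1}^T\theta_n=\hat\theta_T+o(T^{-1/2}).$$
*If this event has positive probability, then conditionally on it,*
$$\sqrt T(\bar\theta_T-\theta^*)\Rightarrow\mathcal N(0,\mathcal J^{-1}\Sigma\mathcal J^{-1}),\qquad\Sigma=\lim_TT^{-1}\operatorname{Cov}\nabla\mathcal L_T(\theta^*).$$

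**Remark 2 (The conditioning event).** Suppose the global maximizers are interior and nondegenerate. By compactness, they are finitely many, and all other stationary values are at most $\max\ell-2\Delta$ for some $\Delta>0$. If $\ell(\theta_0)\ge\max\ell-\Delta$, Theorem 2 and Markov's inequality give convergence to a global maximizer with probability at least $1-Cn_0^{1-2\alpha}/\Delta$.

## 3 Application to Gaussian state-space models

Consider
$$X_n\sim\mathcal N\big(Af(X_{n-1}),\Lambda^{-1}\big),\qquad Y_n\sim\mathcal N\big(A'\chi(X_n),\Lambda'^{-1}\big). \tag{9}$$
The known feature maps $f$ and $\chi$ are real-analytic and grow at most linearly, and each has linearly independent coordinates.

### 3.1 Reduction from the general results

Use the natural parameters $\theta=(\Lambda,\Lambda A,\Lambda',\Lambda'A')$, possibly restricted to an affine subspace. Such a restriction allows any of $A,A',\Lambda,\Lambda'$ to be known.

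**Lemma 1 (Verifying the assumptions).** *Suppose $\Lambda,\Lambda'\succ0$ on $\Theta$. Suppose also that $|Af(x)|_*\le\varrho|x|_*+C$ on $\Theta$, for some inner-product norm $|\cdot|_*$ and some $\varrho\in(0,1)$. Then Assumptions 1–3 hold. Assumption 4 holds if the data come from the stationary version of any model of this kind.*

**Corollary 1.** *Under the conditions of Lemma 1 and Assumption 5, Theorems 1–3 apply to (9).*

### 3.2 Application to Kalman filter learning

If $f(x)=\chi(x)=x$, then (2a) is the Kalman filter and $\rho_n$ is a quadratic polynomial. The exact recursion therefore has constant cost per observation, as do the filters of Elliott and Krishnamurthy (1999). Admissible parameter sets include every sufficiently small ball around a stable system. They also include every compact convex subset of $\{\|\Lambda A\|\le\varrho\lambda_{\min}(\Lambda),\ \Lambda,\Lambda'\succ0\}$.

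**Remark 3 (Comparison with prior art).** Elliott et al. (2002) study related recursions for linear systems with known noise characteristics. Corollary 1 allows unknown noise covariances and gives finite-time rates. For Theorem 3, the state basis must be fixed, for example by taking $A'=\mathrm{Id}$, since otherwise $\mathcal J$ is singular.

## 4 Application to stochastic volatility

Consider the scalar model
$$X_n\sim\mathcal N(AX_{n-1},\Lambda^{-1}),\qquad Y_n\sim\mathcal N(0,e^{X_n}/\Lambda'), \tag{10}$$
with $\theta=(\Lambda,\Lambda A,\Lambda')$. Its observations have no exponential moments, and its sufficient statistic contains $y^2e^{-x'}$.

**Lemma 2 (Verifying the assumptions).** *Assumptions 1–3 hold for every compact convex subset $\Theta$ of the convex set $\{|\Lambda A|<\Lambda,\ \Lambda'>0\}$. Assumption 4 holds for data from any stationary model (10).*

**Corollary 2.** *Under the conditions of Lemma 2 and Assumption 5, Theorems 1–3 apply to (10).*

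## 5 Conclusions

Per-observation online EM converges on non-compact state spaces under a drift condition, and a fixed particle budget contributes an error that does not accumulate over time. The results have three limits. The parameter set must be compact and convex, with a common drift function. The constants, including $c$ and $\kappa$, depend on the model and are not optimized. The particle analysis uses the defensive marginal filter (6), and does not cover the plain bootstrap filter.

## Appendix A. Additional related works

**Filtering on non-compact spaces.** For a fixed parameter, forgetting was established by Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Douc and Moulines (2012) prove consistency of the batch MLE. Van Handel (2009) and Whiteley (2013) study particle stability. These works do not treat a parameter driven by the smoother.

**Gibbs measures and coupling.** Lemma 3 is a superstability estimate in the style of Ruelle (1976). Lemma 4 combines the splitting of Nummelin (1978) with an exchange of two independent copies, as in van den Berg (1993). Viewing sampled points as the states of a finite chain goes back at least to Neal et al. (2003). The splitting of the sum in Lemma 7 follows Douc et al. (2004).

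**Stochastic approximation.** We use the martingale decomposition of Gordin (1969), averaged surrogates as in Mairal (2013) and Lyu (2022), and the averaging argument of Polyak and Juditsky (1992). Shen and Chen (2022) use smoothness of a fixed-point map to charge the noise of a coupled sequence only at second order. Our constrained M-step need not be smooth, and (26) obtains the corresponding cancellation from the smoothness of the surrogate gap.

## Appendix B. Proof of Theorem 1

The norm $\|\cdot\|_p$, for an arbitrary $p\ge2$, is taken over the data and the particles. Constants $C,c>0$ may change between lines and depend on $p$. They never depend on time, particle numbers, $n_0$, $\theta_0$ or the step sizes. Intervals are sets of integers. Write
$$w_k=w(Y_k),\quad w(I)=\sum_{k\in I}w_k,\quad s_k=s(X_{k-1},X_k,Y_k),$$
$$\delta=\tfrac{1-a}2,\quad U_k(x)=\delta V(x)+u(x,Y_k),\quad\omega_{k,n}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j).$$
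Elementary facts about the weights $\omega_{k,n}$ are collected in Lemma 11.

### B.1 Analysis of the smoothing distributions

Let $\lambda_k$ be the uniform law on $D(Y_k)$ in the exact case. In the particle case, let it be the empirical law of the points drawn from $\nu_k^3$. The denominator in (6) lies between $ce^{-\delta V}$ and $C$. Hence, in both cases and for every realization,
$$\mu_k(e^{-\delta V})\le C,\qquad\mu_k\ge c\lambda_k. \tag{11}$$

For $i<j$ and a sequence $\tau$ in $\Theta^+$, define the *path measure*
$$P_{i,j}^\tau(dx_{i+1:j})\propto\prod_{k=i+1}^jp_{\tau_k}(x_{k-1},x_k,Y_k)\,\mu_k(dx_k),\qquad x_i=0. \tag{12}$$
For $\tau_k=\theta_{k-1}$, the measure $P_{0,n}^\tau$ has last marginal $\phi_n$, and its backward kernels are those in (2b). By induction, $\rho_n$ is the conditional mean of $\sum_k\omega_{k,n}s_k$ given $X_n$. Thus
$$S_n=\sum_{k=1}^n\omega_{k,n}P_{0,n}^\tau(s_k). \tag{13}$$

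Fix a block $I'=[l,r]\subset(i,j]$. Given the other coordinates, its density with respect to $\bigotimes_{k\in I'}\mu_k$ is proportional to
$$F=q_{\tau_{r+1}}(x_r,x_{r+1})\prod_{k=l}^rp_{\tau_k}(x_{k-1},x_k,Y_k).$$
Put $V_\partial=V(x_{l-1})+V(x_{r+1})$. If $r=j$, omit the terms involving $x_{r+1}$. Multiplying the bounds in (3) and (4), and using $w_k\ge1$, gives
$$\begin{aligned}F&\le e^{V_\partial+Cw(I')}\prod_{k\in I'}e^{-U_k(x_k)-\delta V(x_k)}&&\text{everywhere},\\F&\ge e^{-KV_\partial-Cw(I')}&&\text{on }\prod_{k\in I'}D(Y_k).\end{aligned} \tag{14}$$
By (11), the normalizer satisfies $e^{-KV_\partial-Cw(I')}\le\int F\le e^{V_\partial+Cw(I')}$. In particular, (12) is well defined.

Let $M_0=(1+\log K)/\eta$. For a nonempty interval $I$, set
$$R_I=\sup_{I'\supseteq I}\{w(I')-M_0|I'\setminus I|\},$$
where $I'$ ranges over finite intervals. This quantity increases with $I$ and is at least $w(I)\ge1$. Summing (5) over the two endpoints of $I'$ gives $\mathbb Ee^{\eta R_I}\le K^{|I|}(1-e^{-1})^{-2}$. Therefore
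$$\mathbb P(R_I>M_0|I|)\le3e^{-|I|}, \tag{15}$$
and the stationary sequence $B_k:=R_{[k-1,k]}^K\ge1$ has all moments.

The next two lemmas are pathwise. They hold for all $\tau$ and all measures satisfying (11), so they apply to random parameters and particles.

**Lemma 3 (Moments).** *Let $P=P_{i,j}^\tau$, and let $I\subset(i,j]$ be a nonempty interval. Then $P(\exp\sum_{k\in I}U_k(X_k))\le e^{CR_I}$. Consequently,*
$$\sum_{k\in I}P(V(X_k))\le CR_I,\qquad P(|s_k|^p)^{1/p}\le CB_k\quad(i<k\le j).$$

*Proof.* Fix a threshold $M>0$. Extend $I$ in both directions within $(i,j]$ for as long as the next site has $V>M$. Suppose the result is a given interval $I'$. Then $V_\partial\le2M$, where at the left end we use $V(x_i)=0$. Also $U_k\ge\delta M$ on $I'\setminus I$.

Condition on the coordinates outside $I'$ and apply (11) and (14). The contribution of this event to the expectation is at most
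$$\exp\big(2(K+1)M+C_1w(I')-\delta M|I'\setminus I|\big),$$
with $C_1$ independent of $M$. Choose $\delta M=C_1M_0+1$. The contribution is then at most $Ce^{C_1R_I-|I'\setminus I|}$. Summing over $I'$ proves the first claim.

Jensen's inequality gives the second claim. For the third, note that $Z\ge0$ and $P(e^Z)\le e^R$ imply $P(Z>R+t)\le e^{-t}$. Apply this with $I=[k-1,k]\cap(i,j]$ and use (4). ∎

Define $\epsilon_J=e^{-c|J|}+\mathbf 1\{R_J>M_0|J|\}$ for a small $c$, with $\epsilon_\emptyset=1$. By (15), $\|\epsilon_J\|_p$ decays exponentially in $|J|$.

**Lemma 4 (Forgetting).** *For $i'\le i<k\le j\le j'$,*
$$\begin{aligned}|P_{i,j}^\tau(s_k)-P_{i',j}^\tau(s_k)|&\le CB_k\,\epsilon_{[i+1,k-1]},\\|P_{i,j}^\tau(s_k)-P_{i,j'}^\tau(s_k)|&\le CB_k\,\epsilon_{[k,j]}.\end{aligned} \tag{16}$$

*Proof.* Consider the first bound, with $J=[i+1,k-1]$. By Lemma 3, we may assume $|J|\ge2$ and $R_J\le M_0|J|$.

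Let $v=K^{-1/2}e^{-KV}$, so that $q_\theta(x,x')\ge v(x)v(x')$. Draw independent paths $X,X'$ from the two measures. Given the paths, mark each edge $(t-1,t)$ within $J$ in each copy independently, with probability $v(x_{t-1})v(x_t)/q_{\tau_t}(x_{t-1},x_t)$. In the joint density of a path and its marks, a marked edge carries the factor $v(x_{t-1})v(x_t)$ in place of $q_{\tau_t}$.

Suppose $(t-1,t)$ is the first edge marked in both copies. Exchange the two paths from site $t$ onward, together with their later marks. This preserves both the event and the joint density, and it exchanges the two values of $s_k$. Hence $s_k(X)-s_k(X')$ integrates to zero on the event that a common mark exists.

By Lemma 3 and Markov's inequality, with probability at least $1-e^{-|J|}$,
$$\sum_{t\in J}\big(V(X_t)+V(X_t')\big)\le C_2|J|.$$
In that case at most $|J|/8$ summands exceed $8C_2$. So at least $|J|/4$ edges have all four values of $V$ at most $8C_2$. Each such edge is independently marked in both copies with probability at least $c$. The probability of no common mark is thus at most $e^{-|J|}+(1-c)^{|J|/4}$. Cauchy–Schwarz and Lemma 3 give the bound.

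For the second bound, take $J=[k,j]$, use the last common mark, and exchange the left parts. ∎

**Lemma 5 (Curvature).** *There is $N_0$ with the following property. Let $J$ be an interval on which $N_k\ge N_0$. Outside an event of probability at most $Ce^{-c|J|}$, every path measure $P=P_{i,j}^\tau$ with $J\subset(i,j]$ satisfies*
$$\sum_{k\in J}P\big(\mathcal I(X_{k-1},X_k)\big)\succeq c|J|\,\mathrm{Id}.$$

*Proof.* We may assume $|J|\ge12$, and by (15) that $R_J\le M_0|J|$. Consider the $|J|-3$ indices $k$ with $[k-2,k+1]\subset J$, and set
$$\zeta_k=w_{k-1}+w_k+P(V(X_{k-2}))+P(V(X_{k+1})).$$
Apply (11) and (14) to the block $[k-1,k]$, and average over its boundary using Jensen's inequality. The law of $(X_{k-1},X_k)$ then dominates $e^{-C\zeta_k}\lambda_{k-1}\otimes\lambda_k$. Lemma 3 gives $\sum_k\zeta_k\le C_3|J|$, so at least $|J|/2$ indices have $\zeta_k\le4C_3$.

Whenever $w_{k-1}+w_k\le4C_3$, both cubes lie in the compact set $\{V\le4C_3\}$. By Assumption 3 and compactness, the integral of $\mathcal I$ over their product is at least $2c_1\mathrm{Id}$. This proves the exact case.

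In the particle case, call such an index $k$ *failed* if $(\lambda_{k-1}\otimes\lambda_k)(\mathcal I)\not\succeq c_1\mathrm{Id}$. Given the data, this matrix is an unbiased two-sample average of a bounded kernel, with variance $O(1/N_0)$. For large $N_0$, failure therefore has probability at most $1/16$. Failures are conditionally independent within each parity class of $k$. By Hoeffding's inequality, at most $|J|/4$ indices fail, except with probability $Ce^{-c|J|}$. At least $|J|/4$ indices then contribute $c\,\mathrm{Id}$ each, and all other terms are positive semidefinite. ∎

Write $\bar P$ for path measures built from Lebesgue measure. A superscript $\theta$ denotes a constant parameter sequence.

**Lemma 6 (Particle error on a window).** *Let $0\le i<k\le j\le i+L$, and suppose $N_t\ge N$ on $(i,j]$. Let $\theta\in\Theta$ be a function of the data and the draws up to time $i$. Then*
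$$\|P_{i,j}^\theta(s_k)-\bar P_{i,j}^\theta(s_k)\|_p\le C\big(e^{C_4L}N^{-1/2}+e^{-cL}\big).$$

*Proof.* By (15), Lemma 3 and Hölder's inequality, the event $w((i,i+L])>M_0L$ contributes at most $Ce^{-cL}$. Work on its complement, conditionally on all the data.

Let $\mathcal Z(f)$ and $\bar{\mathcal Z}(f)$ be the unnormalized particle and Lebesgue integrals in (12), for $f=1$ or $f=s_k$. By (4) and (14), their integrands are bounded by $e^{CL}\prod_te^{-\delta V(x_t)}$, and $\bar{\mathcal Z}(1)\ge e^{-CL}$.

Replace Lebesgue measure by $\mu_t$ one site at a time, in increasing order of $t$. The change at site $t$ is $\mu_t(f_t)-\int f_t$, where $f_t$ depends only on earlier draws. By (11), $|f_t|\le e^{CL}e^{-\delta V}$. By (6), this change is conditionally a centered sum of $3N_t$ independent terms of size at most $e^{CL}/N_t$. Hoeffding's inequality and summation over $t$ give
$$\|\mathcal Z(f)-\bar{\mathcal Z}(f)\|_{2p}\le Ce^{CL}N^{-1/2}.$$
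The claim follows from Lemma 3 and the identity
$$P(s_k)-\bar P(s_k)=\frac{\mathcal Z(s_k)-\bar{\mathcal Z}(s_k)-P(s_k)\big(\mathcal Z(1)-\bar{\mathcal Z}(1)\big)}{\bar{\mathcal Z}(1)}.\qquad∎$$

### B.2 Analysis of the statistic sequence

For $L\ge1$ and weights $\pi_k\in[0,1]$, define
$$H_{n,L}(\tau,\pi)=\sum_{k=n-L+1}^n\pi_k\big[P_{n-L,n}^\tau(s_k)-P_{n-L,n-1}^\tau(s_k)\big], \tag{17}$$
where the subtracted term is zero for $k=n$. By (13),
$$S_n=(1-\gamma_n)S_{n-1}+\gamma_n\hat H_n,\qquad\hat H_n=H_{n,n}\big((\theta_{k-1})_k,(\omega_{k,n}/\gamma_n)_k\big). \tag{18}$$

**Lemma 7 (Locality and regularity).** *Let $\bar B=\sum_{k=n-L+1}^nB_k$.*

*(a) $\big\|\sup_{\tau,\pi}|H_{n,L+1}-H_{n,L}|\big\|_p\le Ce^{-cL}$.*

*(b) $H_{n,L}$ is $C\bar B^2$-Lipschitz in $(\tau,\pi)$ for the maximum norm over $k$. For $\tau\equiv\theta$, its derivatives in $\theta$ up to order three are bounded by $C\bar B^4$.*

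*Proof.* (a) For $k\le n-L/2$, bound each bracket in (17) by the second line of (16). For $k>n-L/2$, compare the two left endpoints using the first line. This gives $O(L)$ terms $CB_k\epsilon_J$ with $|J|\ge L/2-1$. Apply Hölder's inequality.

(b) The parameters enter (12) through $\exp\sum_t\langle\psi(\tau_t),s_t\rangle$, and (14) justifies differentiating under the integral. Along a segment, the $m$th derivative of $P(s_k)$ is a sum of products of moments of $s_k$ and at most $m$ sums, each bounded by $C\sum_t|s_t|$. By Lemma 3 it is at most $CB_k\bar B^m$. The dependence on $\pi$ is linear. ∎

Let $\bar H_{n,L}(\theta)$ be (17) with Lebesgue measure, $\tau\equiv\theta$ and $\pi\equiv1$. It is defined for all $n\in\mathbb Z$ and depends only on $Y_{n-L+1:n}$. Let $\mathcal Y_n=\sigma(Y_k:k\le n)$.

**Lemma 8 (The frozen limit).** *As $L\to\infty$, $\bar H_{n,L}$ converges exponentially fast in every $L^p(C^2(\Theta'))$ to a stationary adapted sequence $H_n$. Put $\bar s=\mathbb EH_0$.*

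*(a) The limit $\ell$ exists and is $C^3$ on $\Theta'$, where*
$$\nabla\ell(\theta)=\psi'(\theta)^\top\bar s(\theta),\qquad\ell(\vartheta)\ge Q(\vartheta|\theta):=\ell(\theta)+\langle\psi(\vartheta)-\psi(\theta),\bar s(\theta)\rangle. \tag{19}$$
*Each $Q(\cdot|\theta)$ is $c$-strongly concave on $\Theta$.*

*(b) There are stationary adapted $M_n,\Phi_n$, lying in every $L^p(C^2(\Theta'))$, with*
$$H_n-\bar s=M_n+\Phi_{n-1}-\Phi_n,\qquad\mathbb E[M_n\mid\mathcal Y_{n-1}]=0. \tag{20}$$

*Proof.* Central differences give, for $0<t\le r_0$,
$$\|f\|_{C^2(\Theta')}\le C\big(t^{-2}\sup_{\Theta^+}|f|+t\sup_{\Theta^+}|D^3f|\big).$$
Apply this to $f=\bar H_{n,L+1}-\bar H_{n,L}$, using Lemma 7 and $t=r_0e^{-cL/3}$. The resulting bounds decay exponentially, which proves convergence.

(a) Set $\Sigma_n(\theta)=\sum_{k\le n}\bar P_{0,n}^\theta(s_k)$. Then $\nabla\mathcal L_n=\psi'^\top\Sigma_n$, and telescoping gives $\Sigma_n=\sum_{k=1}^n\bar H_{k,k}$. Thus $\Sigma_n-\sum_{k=1}^nH_k$ is bounded in $C^2$, both almost surely and in $L^p$. It follows that $\mathbb E\Sigma_n/n\to\bar s$ in $C^2$. Integrating along segments gives the existence of $\ell$ and its gradient.

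Jensen's inequality gives $\mathcal L_n(\vartheta)-\mathcal L_n(\theta)\ge\langle\psi(\vartheta)-\psi(\theta),\Sigma_n(\theta)\rangle$. By Lemma 5, the concave function $\langle\psi(\cdot),\Sigma_n(\theta)\rangle$ is $cn$-strongly concave with probability tending to one. Take expectations, divide by $n$ and pass to the limit in both statements.

(b) Let $\beta_k\le2$ be the total variation norm of the difference between the conditional law of $(Y_j)_{j\ge k}$ given $\mathcal Y_0$ and its unconditional law. Geometric mixing means $\mathbb E\beta_k\le Ce^{-ck}$. For a $C^2$-valued function $f$ of these observations, Cauchy–Schwarz gives
$$\|\mathbb E[f|\mathcal Y_0]-\mathbb Ef\|_{C^2}\le\beta_k^{1/2}\big(\mathbb E[\|f\|_{C^2}^2|\mathcal Y_0]+\mathbb E\|f\|_{C^2}^2\big)^{1/2}.$$
Apply this to $f=\bar H_{j,\lceil j/2\rceil}$, and add the error of approximating $H_j$ by $f$. This shows that $\mathbb E[H_j|\mathcal Y_0]-\bar s$ decays exponentially in $L^p(C^2)$. We can therefore set
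$$\Phi_n=\sum_{j\ge1}(\mathbb E[H_{n+j}|\mathcal Y_n]-\bar s),\qquad M_n=H_n-\bar s+\Phi_n-\Phi_{n-1}.\qquad∎$$

Since $\mathcal G\le\operatorname{diam}\Theta$, Theorem 1 is trivial for $N<N_0$ after enlarging $C$. From now on, either $N_n\equiv N\ge N_0$, or $N_n\ge n^\kappa$ with $\kappa\ge1$. Write $\underline N_n=\min_{n/2\le t\le n}N_t$.

**Lemma 9 (Tracking).** *For $n\ne n_0$,*
$$\|\theta_n-\theta_{n-1}\|_p\le C\gamma_n. \tag{21}$$
*For every $\iota\in(0,\frac12]$ and every $n$, the error $e_n=\hat H_n-H_n(\theta_{n-1})$ satisfies*
$$\|e_n\|_p\le C_\iota\big(\gamma_n^{1-\iota}+\underline N_n^{-c}+e^{-c(n-n_0)}\mathbf 1\{n\ge n_0\}\big). \tag{22}$$

*Proof.* Lemmas 3 and 7(a) give $\|S_n\|_p+\|\hat H_n\|_p\le C$. Hence $\|S_n-S_{n-1}\|_p\le C\gamma_n$.

Let $J$ consist of the last $\lfloor1/(4\gamma_n)\rfloor$ indices up to $n$. On $J$ we have $\omega_{k,n}\ge2\gamma_n/3$. By (13) and Lemma 5, $\langle\psi(\cdot),S_n\rangle$ is $c$-strongly concave except with probability $Ce^{-c/\gamma_n}$. For a growing budget, the finitely many $n$ with $\underline N_n<N_0$ are absorbed into $C$. For $n>n_0$, apply Lemma 12 on the good event and the diameter bound on its complement. This proves (21), which is trivial for $n<n_0$.

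Next take $1\le L\le n/2$, with also $L\le n-n_0$ if $n>n_0$. We pass from $\hat H_n$ to $H_n(\theta_{n-1})$ in four steps, measuring each error in $L^p$.

1. Shorten the window from $n$ to $L$. By Lemma 7(a), the error is $Ce^{-cL}$.
2. Replace the parameters by $\theta_{n-L}$ and the weights by one. By (21) and Lemma 11, these changes have size $CL^2\gamma_n$. By Lemma 7(b) and Hölder's inequality, the error is $CL^4\gamma_n$.
3. Replace the particle measures by Lebesgue measure. By Lemma 6, the error is $C(e^{C_5L}\underline N_n^{-1/2}+e^{-cL})$.
4. Replace $\bar H_{n,L}(\theta_{n-L})$ by $H_n(\theta_{n-1})$. By Lemma 8 and (21), the error is $C(e^{-cL}+L^2\gamma_n)$.

Choose the largest permitted integer $L$ that is at most both $\gamma_n^{-\iota/4}$ and $(\log\underline N_n)/(4C_5)$. Using $\gamma_n\ge1/n$, we obtain (22). If no such $L\ge1$ exists, the right side of (22) is bounded below, and $\|e_n\|_p\le C$ suffices. ∎

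Define the noiseless statistic and its deviation by
$$\tilde S_n=\sum_{k=1}^n\omega_{k,n}\bar s(\theta_{k-1}),\qquad Z_n=S_n-\tilde S_n.$$

**Lemma 10 (Accumulated noise).** *If $N_n\equiv N$, then*
$$\|Z_n\|_p\le C(\sqrt{\gamma_n}+N^{-c}). \tag{23}$$
*If $N_n\ge n^\kappa$, with $\kappa$ sufficiently large depending on $p$, then $\|Z_n\|_p\le C\sqrt{\gamma_n}$.*

*Proof.* By (18), $Z_n=\sum_k\omega_{k,n}\xi_k$ with $\xi_k=\hat H_k-\bar s(\theta_{k-1})$. By (20),
$$\xi_k=M_k(\theta_{k-1})+\big[\Phi_{k-1}(\theta_{k-1})-\Phi_k(\theta_k)\big]+\tilde e_k, \tag{24}$$
where $\tilde e_k=e_k+\Phi_k(\theta_k)-\Phi_k(\theta_{k-1})$. By (21), $\tilde e_k$ also satisfies (22).

The first terms in (24) are martingale differences for the filtration generated by the data and the draws. Burkholder's inequality bounds their weighted sum by $C(\sum_k\omega_{k,n}^2)^{1/2}\le C\sqrt{\gamma_n}$. Since the weights are monotone, summation by parts bounds the bracketed terms by $C\gamma_n$.

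For the last terms, use (22) with $\iota=\frac12$, Lemma 11(d) and $\omega_{k,n}\le\gamma_n$. For a growing budget, $\kappa c\ge1$ gives $\underline N_k^{-c}\le2/k\le2\gamma_k$. ∎

### B.3 Analysis of the parameter sequence

Define the averaged surrogate, its maximizer, its maximum and its gap:
$$F_n=\sum_{k=1}^n\omega_{k,n}Q(\cdot|\theta_{k-1}),\quad\vartheta_n=\arg\max_\Theta F_n,\quad W_n=F_n(\vartheta_n),\quad\Delta_n=\ell(\vartheta_n)-W_n.$$
By (19), $\Delta_n\ge0$ and $|W_n|\le C$. The function $F_n$ is $c$-strongly concave and equals $\langle\psi(\cdot),\tilde S_n\rangle$ up to a constant. Lemma 12 gives, for $n\ge n_0$,
$$|\theta_n-\vartheta_n|\le C|Z_n|,\qquad|\vartheta_{n+1}-\vartheta_n|\le C\gamma_{n+1}. \tag{25}$$

**One-step ascent.** The functions $Q(\cdot|\theta)$ and $\ell$ have the same value and gradient at $\theta$. Hence $Q(\vartheta|\theta)\ge\ell(\vartheta)-C|\vartheta-\theta|^2$. Evaluating $F_{n+1}$ at $\vartheta_n$ gives
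$$\begin{aligned}W_{n+1}&\ge(1-\gamma_{n+1})W_n+\gamma_{n+1}Q(\vartheta_n|\theta_n)\\&\ge W_n+\gamma_{n+1}\Delta_n-C\gamma_{n+1}|Z_n|^2.\end{aligned} \tag{26}$$

**From the gap to stationarity.** The function $f=\ell-F_n$ is nonnegative on $\Theta'$, and its first two derivatives are uniformly bounded. For a large constant $C_6$, the point $\vartheta_n-\nabla f(\vartheta_n)/C_6$ lies in $\Theta'$. Evaluating $f$ there gives $0\le\Delta_n-|\nabla f(\vartheta_n)|^2/(2C_6)$.

We have $\vartheta_n=\Pi_\Theta(\vartheta_n+\nabla F_n(\vartheta_n))$, and the projection is nonexpansive, so $\mathcal G(\vartheta_n)\le|\nabla f(\vartheta_n)|$. Since $\mathcal G$ is Lipschitz, (25) yields
$$|\nabla\ell(\vartheta_n)-\nabla F_n(\vartheta_n)|^2\le C\Delta_n,\qquad\mathcal G(\theta_n)^2\le C(\Delta_n+|Z_n|^2). \tag{27}$$

**Establishing the rate.** Sum (26) from $n_1$ to $n_2$ and take expectations. Then apply (27), (23) with $p=2$, and $\gamma_{n+1}\le\gamma_n\le2\gamma_{n+1}$. This gives (8). ∎

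## Appendix C. Proof of Theorem 2

Choose $\kappa$ so that Lemma 10 holds with $p=4$. Then $\sum_n\mathbb E|Z_n|^4<\infty$, so $Z_n\to0$ almost surely. The variable $\mathcal R=\sum_{n\ge n_0}\gamma_{n+1}|Z_n|^2$ satisfies $\mathbb E\mathcal R\le C\sum_{n\ge n_0}\gamma_n^2$.

By (26), the sequence $W_n+C\sum_{k=n_0}^{n-1}\gamma_{k+1}|Z_k|^2$ is nondecreasing, and it is almost surely bounded. Therefore $W_n$ converges and $\sum_n\gamma_{n+1}\Delta_n<\infty$.

We have $\sup_\Theta|F_{n+1}-F_n|\le C\gamma_{n+1}$, so (25) gives $|\Delta_{n+1}-\Delta_n|\le C\gamma_{n+1}$. Suppose $\Delta_n\ge2\varepsilon$ infinitely often. After each such time, the gap stays at least $\varepsilon$ until the step sizes sum to $\varepsilon/C$. This happens because $\sum_n\gamma_n=\infty$. Each such stretch contributes at least $\varepsilon^2/C$ to a convergent series, which is impossible. Thus $\Delta_n\to0$.

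By (25) and (27), $\mathcal G(\theta_n)\to0$ and $\ell(\theta_n)-W_n\to0$. Also $|\theta_{n+1}-\theta_n|\to0$, so compactness makes the limit set connected.

Finally, $F_{n_0}=Q(\cdot|\theta_0)$ gives $W_{n_0}\ge\ell(\theta_0)$. By (26), $\lim_n\ell(\theta_n)\ge\ell(\theta_0)-C\mathcal R$. ∎

## Appendix D. Proof of Theorem 3

Fix $b$ with $\max\{\frac12,2\alpha-1\}<b<\alpha$. Choose $\kappa$ so that Lemma 10 holds for some $p>2/(\alpha-b)$. Borel–Cantelli then gives $|Z_n|^2=O(n^{-b})$ almost surely. Write $\Psi=\psi'(\theta^*)$ and $S^*=\bar s(\theta^*)$, so that $\Psi^\top S^*=0$. The first three steps hold almost surely on $\{\theta_n\to\theta^*\}$, with random implied constants.

**Local rate.** By (25), $\vartheta_n\to\theta^*$, so eventually $\nabla F_n(\vartheta_n)=0$. Nondegeneracy and (27) give
$$c|\vartheta_n-\theta^*|^2\le\ell(\theta^*)-\ell(\vartheta_n)\le C|\nabla\ell(\vartheta_n)|^2\le C\Delta_n.$$
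Thus $d_n=\ell(\theta^*)-W_n$ satisfies $c|\vartheta_n-\theta^*|^2\le d_n\le C\Delta_n$. By (26),
$$d_{n+1}\le(1-c\gamma_{n+1})d_n+O(\gamma_{n+1}n^{-b}).$$
Lemma 13 and (25) give $|\theta_n-\theta^*|=O(n^{-b/2})$. Applying Lemma 13 to $|\tilde S_n-S^*|$ and adding $Z_n$ gives $|S_n-S^*|=O(n^{-b/2})$.

**Linearization.** For large $n$ the M-step is interior, so $\psi'(\theta_n)^\top S_n=0$. Hence
$$-\mathcal J(\theta_n-\theta^*)+O(n^{-b})=\nabla\ell(\theta_n)=\Psi^\top(\bar s(\theta_n)-S_n)+O(n^{-b}).$$
Together with (18), this gives
$$\mathcal J(\theta_n-\theta^*)=\Psi^\top\xi_{n+1}-\Psi^\top\frac{S_{n+1}-S_n}{\gamma_{n+1}}+O(n^{-b}).$$
Sum over $n\le T$. By summation by parts, the middle terms contribute $O(T^{\alpha-b/2})$. The remainders contribute $O(T^{1-b})$. Both are $o(\sqrt T)$.

**The noise.** Use (24), and choose $\iota$ with $\alpha(1-\iota)>\frac12$. Then $\sum_kk^{-1/2}\mathbb E|\tilde e_k|<\infty$, and Kronecker's lemma gives $\sum_{k\le T}\tilde e_k=o(\sqrt T)$. The terms involving $\Phi$ telescope, and they are $o(\sqrt T)$ by stationarity and square integrability.

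The martingale differences
$$\big(M_k(\theta_{k-1})-M_k(\theta^*)\big)\mathbf 1\{|\theta_{k-1}-\theta^*|\le k^{-1/4}\}$$
have second moments $O(k^{-1/2})$. By martingale convergence and Kronecker's lemma, their sum is $o(\sqrt T)$. Since $b>\frac12$, the indicator eventually equals one. We conclude that
$$T\mathcal J(\bar\theta_T-\theta^*)=\sum_{k=1}^T\Psi^\top M_k(\theta^*)+o(\sqrt T)=\nabla\mathcal L_T(\theta^*)+o(\sqrt T). \tag{28}$$
The last equality uses (20) and the relation $\nabla\mathcal L_T=\psi'^\top\sum_{k\le T}H_k+O(1)$ in $C^2$, from the proof of Lemma 8.

**The batch estimator.** The same relation and the ergodic theorem in the separable space $C^2(\Theta')$ give $\nabla\mathcal L_T/T\to\nabla\ell$ in $C^2$ almost surely. So $\mathcal L_T/T$ is eventually uniformly strongly concave on a fixed small ball around $\theta^*$, with an interior maximizer $\hat\theta_T$.

By (20), Burkholder's inequality and Borel–Cantelli, both $\nabla\mathcal L_T(\theta^*)/T$ and $\nabla^2\mathcal L_T(\theta^*)/T+\mathcal J$ are $O(T^{-1/3})$. Thus $\hat\theta_T-\theta^*=O(T^{-1/3})$, and Taylor's formula gives
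$$\hat\theta_T-\theta^*=\mathcal J^{-1}\nabla\mathcal L_T(\theta^*)/T+O(T^{-2/3}).$$
Comparison with (28) proves the equivalence.

**The limit law.** Normalized sums of stationary, ergodic, square-integrable martingale differences converge to a Gaussian law. The same limit holds conditionally on any event of positive probability (Hall and Heyde, 1980, Theorem 3.2). Apply this to $\Psi^\top M_k(\theta^*)$, whose covariance is $\Sigma$ by (20). ∎

## Appendix E. Proofs of Lemmas 1 and 2

### E.1 Proof of Lemma 1

**(1) Assumption 1.** Since $f$ grows at most linearly, the contraction condition extends to a small $\Theta^+$ with a larger $\varrho<1$. For any $a\in(\varrho^2,1)$, Young's inequality gives
$$|x'|_*^2\le a|x|_*^2+C+C|x'-Af(x)|^2.$$
Take $V=t|\cdot|_*^2$ with $t>0$ small. Then
$$V(x')-aV(x)\le C+\tfrac12(x'-Af(x))^\top\Lambda(x'-Af(x)),$$
which gives the upper bound in (3). The lower bound follows from linear growth.

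**(2) Assumption 2.** Take $z=0$, $u=0$ and $w(y)=C(1+|y|^2)$. The statistic $s$ is quadratic in $f(x)$, $x'$, $\chi(x')$ and $y$.

**(3) Assumption 3.** Write $B=\Lambda A$. The second derivative of $-\log q_\theta$ in the direction $(\dot\Lambda,\dot B)$ is
$$\tfrac12\operatorname{tr}\big((\Lambda^{-1}\dot\Lambda)^2\big)+\big|\Lambda^{-1/2}(\dot B-\dot\Lambda A)f(x)\big|^2\ge c\Big(|\dot\Lambda|^2+\frac{|\dot Bf(x)|^2}{1+|f(x)|^2}\Big),$$
uniformly on $\Theta$. The observation density has the analogous bound with $\chi(x')$. Let $\mathcal I$ be the sum of the two lower bounds. Linearly independent analytic functions remain independent on every cube, so the integrals of $\mathcal I$ are positive definite.

**(4) Assumption 4.** Let $q,V,a,\delta$ now refer to the model generating the data. For $a<a'<1$, (3) gives
$$\int q(x,x')e^{a'V(x')}dx'\le Ce^{aV(x)}\le\tfrac12e^{a'V(x)}+C.$$
The lower bound in (3) makes the chain irreducible and aperiodic, and makes the sublevel sets of $V$ small. Under these conditions there is an invariant law $\varpi$ with $\varpi(e^{a'V})<\infty$, and $\|q^n(x,\cdot)-\varpi\|_{TV}\le Ce^{a'V(x)-cn}$ (Meyn and Tweedie, 2009, Theorem 15.0.1). The stationary chain, and hence its observations, are geometrically $\beta$-mixing.

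For small $\eta$, we have $\mathbb E[e^{\eta w(Y_k)}|X_k]\le Ce^{\delta V(X_k)}$. Conditional independence and (3) then bound the left side of (5) by
$$C^n\,\varpi(e^{aV})\Big(K\int e^{-\delta V}\Big)^n.$$
Enlarging $K$ proves (5). ∎

### E.2 Proof of Lemma 2

The transition is covered by Lemma 1. Take $\mathbb R\setminus\{0\}$ as the observation space, so that
$$g_\theta(x,y)=\sqrt{\Lambda'/2\pi}\,\exp\big(-x/2-\Lambda'y^2e^{-x}/2\big).$$
Let $c_0=\frac14\min_{\Theta^+}\Lambda'$, and choose
$$u(x,y)=c_0y^2e^{-x},\qquad z(y)=\log(1+y^2),\qquad w(y)=C\big(1+z(y)^2+\log_+(1/|y|)\big).$$
Then $g_\theta e^u\le Ce^{-x/2}e^{-c_0y^2e^{-x}}\le C/|y|$. On $D(y)$ we have $y^2e^{-x}\le e^{1/2}$. These bounds give (4). Since $-\partial_{\Lambda'}^2\log g_\theta=1/(2\Lambda'^2)$, Assumption 3 also holds.

For the data, write $Y_k=\Lambda'^{-1/2}e^{X_k/2}\varepsilon_k$ with $\varepsilon_k$ standard normal. Then
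$$w(Y_k)\le C\big(1+X_k^2+\varepsilon_k^2+\log_+(1/|\varepsilon_k|)\big).$$
For small $\eta$, this gives $\mathbb E[e^{\eta w(Y_k)}|X_k]\le Ce^{\delta V(X_k)}$. Step (4) of the previous proof now applies. ∎

## Appendix F. Technical lemmas

**Lemma 11 (Weights).** *Under Assumption 5, the following hold for $k\le n$.*

*(a) The weights $\omega_{k,n}$ are nondecreasing in $k$, sum to one, and are at most $\gamma_n$.*

*(b) $\gamma_n\ge1/n$ and $\gamma_k\le(1+n-k)\gamma_n$.*

*(c) $\omega_{k,n}/\gamma_n\ge1-\sum_{j=k+1}^n\gamma_j$, and this is at least $2/3$ if $n-k\le1/(4\gamma_n)$.*

*(d) $\sum_k\omega_{k,n}\sqrt{\gamma_k}\le2\sqrt{\gamma_n}$.*

*Proof.* Assumption 5 gives $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, which with $\gamma_1=1$ proves (a). It also gives $\gamma_n^{-1}\le\gamma_k^{-1}+n-k$, which proves (b). For (c), use $\gamma_k\ge\gamma_n$, and note that $\gamma_j\le4\gamma_n/3$ in the stated range. Part (d) follows by induction from
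$$2(1-\gamma_n)\sqrt{\gamma_{n-1}}+\gamma_n^{3/2}\le2\sqrt{\gamma_n(1-\gamma_n)}+\gamma_n^{3/2}\le2\sqrt{\gamma_n}.\qquad∎$$

**Lemma 12 (Stability of the M-step).** *Suppose $\langle\psi(\cdot),S\rangle$ is $c$-strongly concave on $\Theta$, with maximizer $\theta$. Every maximizer $\theta'$ of $\langle\psi(\cdot),S'\rangle$ on $\Theta$ satisfies $|\theta-\theta'|\le2\operatorname{Lip}(\psi)|S-S'|/c$.*

*Proof.* Strong concavity and the optimality of $\theta'$ give
$$\tfrac c2|\theta-\theta'|^2\le\langle\psi(\theta)-\psi(\theta'),S\rangle\le\langle\psi(\theta)-\psi(\theta'),S-S'\rangle.\qquad∎$$

**Lemma 13 (A Chung-type recursion).** *Let $\gamma_n=n^{-\alpha}$ with $0<\alpha<1$, and let $t>0$. Suppose that, for large $n$, $d_n\ge0$ and $d_{n+1}\le(1-c\gamma_{n+1})d_n+C\gamma_{n+1}n^{-t}$. Then $d_n=O(n^{-t})$.*

*Proof.* For large $n$, we have $(n+1)^{-t}-(1-c\gamma_{n+1})n^{-t}\ge\frac c2\gamma_{n+1}n^{-t}$. By induction, a sufficiently large multiple of $n^{-t}$ dominates $d_n$. ∎
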